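# Provable Domain Generalization without Environment Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear Gaussian model of Rosenfeld et al. (2021), the algorithms ISR-Mean and ISR-Cov of Wang et al. (2022) recover the optimal invariant predictor from $d_s+1$ and from two training environments respectively, where $d_s$ is the number of spurious features. Both guarantees assume infinite data, and both assume that every sample is tagged with its environment. We remove these two assumptions together. Our spectral algorithm, ISR-Stein, sees only pooled pairs $(x,y)$, and it identifies the optimal invariant predictor whenever either ISR theorem applies. With two environments, or with affinely independent environmental means, it needs only polynomially many samples and polynomial time. With at most $d_s$ environments and affinely independent means, its error matches the local minimax error of learners who *do* see environment labels, up to a factor $O(\kappa^3(1+1/\lambda)^3)$. Here $\kappa$ is the ratio of the environmental variances and $\lambda$ is the margin of affine independence. This factor has no further dependence on the dimension, the number of environments, the mixing matrix or the variance gap. The exponent of $\lambda$ is optimal. Without affine independence, the cost of missing labels can be exponential in the number of environments.

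## 1. Introduction

A predictor trained on a few environments can fail in a new one if it relies on features whose relation to the label changes. Invariant Risk Minimization (IRM; Arjovsky et al., 2019) tries to discard such spurious features. Rosenfeld et al. (2021) showed that, in a linear Gaussian model, IRM needs more than $d_s$ environments to do so. Wang et al. (2022) then introduced Invariant-feature Subspace Recovery (ISR), which compares class-conditional moments across environments. ISR-Mean succeeds with $d_s+1$ environments. ISR-Cov succeeds with two, provided that their variances differ.

The number two cannot be lowered, but the learner in these theorems is given a great deal. It knows each training distribution exactly, and it knows which environment produced each sample. Environment labels are often unavailable, and Wang et al. test their algorithms with as few as 10% of them. With none, neither algorithm is defined.

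In this work, we show that the labels can be dropped, and we quantify the cost of dropping them.

- **Identification (Theorem 1).** The conclusions of both ISR theorems hold for a learner who sees only pooled data.
- **Finite samples (Theorem 2).** We bound the error of the learned predictor by an explicit instance-dependent quantity that does not involve the mixing matrix. With environment labels, the bound is optimal up to an absolute constant (Theorem 4).
- **The price of missing labels (Theorem 3).** With at most $d_s$ affinely independent environments, cubic test functions of the pooled data retain a dimension-free fraction of the information available with labels. This is our main technical result. It holds even if the environments overlap too much to be clustered.
- **Limits (Proposition 6).** The dependence on the margin $\lambda$ is sharp, and an assumption on the means is necessary for polynomial sample complexity.

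## 2. Related Work

**Provable Domain Generalization.** Chen et al. (2021) obtained a two-environment guarantee concurrently with ISR-Cov. Wang et al. (2023) extended ISR to multi-class classification and regression, and Ahuja et al. (2023) identify stable latent variables under polynomial mixing. These results use environment labels and infinite data. In a related regression model with environment labels, Zhou et al. (2026) derive a local minimax rate for subspace recovery. Their general upper bound uses an inefficient estimator and constants that depend on assumed curvature and conditioning. Our bounds concern the predictor itself, and their dependence on the instance is explicit.

**Learning without Environment Labels.** Creager et al. (2021) and Liu et al. (2021) infer a partition of the data and then apply invariant learning. Lin et al. (2022) show that invariant features cannot in general be identified without a partition, and they turn to auxiliary variables. We use neither an inferred partition nor auxiliary variables. Identification is possible here because the invariant features are Gaussian given the class, which is already part of the ISR model.

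**Non-Gaussian Component Analysis.** Our algorithm is assembled from ideas in this literature. The vectors $\mathbb E[Xq(X)-\nabla q(X)]$ are due to Blanchard et al. (2006). Kawanabe et al. (2007) choose $q$ by a generalized eigenproblem, and Sasaki et al. (2016) diagonalize the second moment of an estimated score. Guarantees such as those of Sasaki et al. and of Goyal & Shetty (2019) assume an eigengap or a moment gap. We prove such a gap for the ISR model and compare it with the Fisher information of the labeled problem.

**Gaussian Mixtures.** Bare identifiability from pooled data can be deduced from the identifiability of finite mixtures (Yakowitz & Spragins, 1968). General mixture learning, however, has cost exponential in the number of components (Moitra & Valiant, 2010). The polynomial-time methods of Hsu & Kakade (2013) and Ge et al. (2015) need spherical components and randomly perturbed covariances, respectively. The ISR model has neither. Recovering discriminant directions without group labels has been studied by Tyler et al. (2009), and Radojičić et al. (2025) compare such estimators with supervised ones for two groups with a common covariance. We allow many groups with unequal variances, and we must also recover directions along which no mean moves.

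## 3. Problem Setup

**Notations.** We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the operator norm of a linear map or the $L^2$ norm of a random variable. The letters $c,C$ and the relation $\lesssim$ involve only absolute constants. For $M\succ0$, let $\gamma(M)=\min\{1,\lambda_{\min}(M)\}$.

**Data Model.** Each of $N$ independent samples is generated as follows. An environment $e\in[E]$ is drawn with probability $p_e>0$. Independently, $y\in\{\pm1\}$ is drawn with $\Pr(y=1)=\eta\in(0,1)$. Given $(e,y)$, the latent features are independent, with
$$z_c\sim\mathcal N(y\mu_c,\sigma_c^2I_{d_c}),\qquad z_e\sim\mathcal N(y\mu_e,\sigma_e^2I_{d_s}),\qquad x=Az_c+Bz_e .$$
The matrix $R=[A,B]\in\mathbb R^{d\times d}$ is invertible and unknown. As in Wang et al. (2022), the learner knows $d_c,d_s\ge1$. A learner is *label-free* if it observes $(x,y)$ but not $e$.

Put $s_e=\sigma_e^2$. By rescaling $A$ and $B$, we assume $\sigma_c=1$ and $\sum_ep_es_e=1$. Define
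$$\bar\mu=\sum_ep_e\mu_e,\qquad a_e=\mu_e-\bar\mu,\qquad \Lambda=\sum_ep_ea_ea_e^\top,\qquad \Omega=I+\Lambda,\qquad \mu_s=\Omega^{-1/2}\bar\mu .$$
The two non-degeneracy conditions of Wang et al. are the following. Each is used only where stated.

**Assumption 1.** The means $\mu_1,\dots,\mu_E$ are affinely independent.

**Assumption 2.** The variances $s_1,\dots,s_E$ are not all equal.

Under Assumption 1, $\Lambda$ has rank $E-1$, and we let $\lambda$ be its smallest nonzero eigenvalue. We also set
$$\kappa=\frac{\max_es_e}{\min_es_e},\qquad \beta=\max_e\max\Big\{\frac1{p_e},\frac{\|\Omega\|}{s_e}\Big\}.$$

**Optimal Invariant Predictors.** The target is $h^*(x)=2\theta^{*\top}x+b^*$, where $\theta^*=R^{-\top}(\mu_c,0)$ and $b^*=\log\frac\eta{1-\eta}$. The intercept is estimated by the empirical log-odds, so we concentrate on $\theta^*$. Let $W=yx$, with pooled mean $m$ and covariance $\Sigma$. Our loss is
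$$\mathcal L(\theta)=(\theta-\theta^*)^\top\Sigma(\theta-\theta^*).$$
It controls performance in unseen environments. Suppose that a test distribution satisfies $\mathbb E[xx^\top]\preceq c_{\rm test}\Sigma$. Since the logistic loss is 1-Lipschitz, the test risks of $2\theta^\top x+b$ and $h^*$ differ by at most $2\sqrt{c_{\rm test}\mathcal L(\theta)}+|b-b^*|$.

**Environment Diversity.** Let $\alpha=\sum_ep_e/s_e$, and define
$$J=\alpha\Omega-I .$$
By Jensen's inequality $\alpha\ge1$, strictly so exactly under Assumption 2. Hence $J\succ0$ if and only if Assumption 2 holds or $\Lambda\succ0$. Equivalently, either ISR-Cov applies, or ISR-Mean applies to some $d_s+1$ of the environments.

All of our rates are expressed through one functional. For a $d_s\times d_s$ matrix $M\succ0$, let
$$V(M)=d_c\Big(1+|\mu_c|^2+\mu_s^\top(I+M^{-1})\mu_s\Big)+|\mu_c|^2\operatorname{tr}(I+M^{-1}).$$

## 4. Invariant-Feature Subspace Recovery from Pooled Data

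### 4.1 ISR-Stein

For a test function $q$, define its *Stein vector*
$$Sq=\operatorname{Cov}(W,q)-\Sigma\,\mathbb E[\nabla q]\in\mathbb R^d ,$$
where the gradient is taken in $W$. The algorithm takes a linear space $\mathcal F$ of test functions, of dimension $D$ and degree $k\geq1$. We use two choices.

- $\mathcal P_k$ consists of the polynomials in $W$ of degree at most $k$. It is label-free, and $D=\binom{d+k}k$.
- $\mathcal F_{\rm env}$ consists of the functions of $(W,e)$ that are affine in $W$ for each $e$. It needs labels, and $k=1$, $D=E(d+1)$.

**Algorithm 1: ISR-Stein.** Split the data into three folds of size $n=\lfloor N/3\rfloor$. Hats denote plug-in estimates on the fold in use, with covariances normalized by $1/n$.

**I. Estimate Stein Vectors.** On fold 1, compute $\hat\Sigma$ and the linear map $\hat S:\mathcal F\to\mathbb R^d$.

**II. Select Test Functions.** On the same fold, let $\mathcal Q\subset\mathcal F$ be the span of the top $d_s$ generalized eigenvectors of the quotient $(\hat Sq)^\top\hat\Sigma^{-1}(\hat Sq)/\hat{\mathbb E}[q^2]$.

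**III. Recover the Invariant-Feature Subspace.** Recompute $\hat S$ on fold 2. Choose $P\in\mathbb R^{d_c\times d}$ of full rank with $P\hat Sq=0$ for all $q\in\mathcal Q$.

**IV. Fit the Classifier.** On fold 3, set $\hat\theta=P^\top(P\hat\Sigma P^\top)^{-1}P\hat m$. Return $2\hat\theta^\top x+\hat b$.

**Global Convergence.** The algorithm consists of linear solves and one symmetric eigenproblem. It has no local minima, and its cost is polynomial in $N$ and $D$.

**Geometric Interpretation.** By Stein's identity, $Sq$ has no component along an independent Gaussian coordinate. Every Stein vector therefore lies in the column space of $B$. The question is whether the Stein vectors fill that space, and how robustly.

To measure this, put $z=yz_e-\bar\mu$ and
$$\psi=\Omega^{1/2}(z-a_e)/s_e-\Omega^{-1/2}z .$$
Let $J_{\mathcal F}$ be the second-moment matrix of the coordinatewise $L^2$ projection of $\psi$ onto $\mathcal F$. Write $J_k$ when $\mathcal F=\mathcal P_k$, and $J_\infty$ when $\mathcal F$ contains all square-integrable functions of $W$. The coordinates of $\psi$ lie in $\mathcal F_{\rm env}$, and $\mathbb E[\psi\psi^\top]=J$ by Lemma 7 below. Thus
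$$J_k\preceq J_{k+1}\preceq J_\infty\preceq J=J_{\mathcal F_{\rm env}} .$$

### 4.2 Environment Complexity without Labels

We begin in the infinite-sample setting of the ISR theorems. All proofs are in Appendix A.

**Theorem 1 (Identification).** *Suppose $J\succ0$. In each case below, $J_k\succ0$, and ISR-Stein with $\mathcal P_k$ and infinite pooled data recovers the invariant-feature subspace and returns $h^*$.*

*(a) $k\ge4E-2$, with no further assumption.*

*(b) $k\ge5$, under Assumption 1.*

*(c) $k\ge3$, if $E=2$; or if Assumption 1 holds and either $E\le d_s$ or all variances are equal.*

*(d) $k\ge3$, for any $E\ge2$, any weights, and Lebesgue-almost every choice of the unnormalized parameters $(\mu_e,\sigma_e^2)_{e\in[E]}$.*

*Conversely, if $J$ is singular and $\mu_c\ne0$, then $h^*$ is not identifiable even with environment labels.*

### 4.3 Sample Complexity

**Theorem 2 (Finite samples).** *Let $\mathcal F$ be $\mathcal P_k$ or $\mathcal F_{\rm env}$, with $J_{\mathcal F}\succ0$, and let $\delta\in(0,1)$. If*
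$$N\ge\frac{C\,9^k\beta^3(D+d^2)}{\gamma(J_{\mathcal F})\,\delta},$$
*then with probability at least $1-\delta$,*
$$\mathcal L(\hat\theta)\le\frac{Ck\,V(J_{\mathcal F})}{N\delta}.$$

To use this bound without labels, we need to know how much smaller $J_k$ can be than $J$.

**Theorem 3 (The price of missing labels).** *Suppose $J\succ0$.*

*(a) Suppose that Assumption 1 holds, and that either $E\le d_s$ or all variances are equal. Then*
$$I+J_3^{-1}\preceq\rho\,(I+J^{-1}),\qquad \rho=883\,\kappa^3(1+1/\lambda)^3 .$$

*(b) If $E=2$, then $\gamma(J_3)\ge c\,\beta^{-12}\gamma(J)^4$, whatever the means.*

*(c) If Assumption 1 holds and $E=d_s+1\ge3$, then $\gamma(J_5)\ge c\,\beta^{-17}\min\{1,\lambda\}^7$.*

The idea behind (a) is to use *harmonic* test functions. The mean of a harmonic polynomial under a spherical Gaussian equals its value at the center, whatever the variance. Prescribing its value and gradient at each environmental mean therefore lets a single label-free function imitate a function that depends on $e$. We construct such a cubic with a dimension-free norm bound.

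### 4.4 Optimality

**Theorem 4 (Local minimax lower bound).** *Fix an instance with $J\succ0$ and any neighborhood $\mathcal U$ of its parameters $(R,\mu_c,\mu_1,\dots,\mu_E)$. Every sequence of estimators, even one that observes environment labels and knows all $p_e$ and $s_e$, satisfies*
$$\liminf_{N\to\infty}\ \sup_{\mathcal U}\ \Pr\Big(\mathcal L(\hat\theta)>\frac{V(J)}{5N}\Big)\ge\frac3{16}.$$
*Here $V(J)$ is evaluated at the fixed instance. For label-free estimators, the same holds with $V(J_\infty)$.*

Taking $\delta=0.1$ in Theorem 2 shows that ISR-Stein with labels is optimal on every such instance, up to an absolute constant. Without labels, Theorem 3(a) gives $V(J_3)\le\rho V(J)$ and $\gamma(J_3)\ge\gamma(J)/(2\rho)$. Substituting these into Theorem 2 gives our main conclusion.

**Corollary 5.** *Suppose that Assumptions 1 and 2 hold and $2\le E\le d_s$. If $N\ge C\rho\beta^3d^3/\gamma(J)$, then label-free ISR-Stein with cubic test functions satisfies*
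$$\mathcal L(\hat\theta)\le C\kappa^3(1+1/\lambda)^3\,\frac{V(J)}N$$
*with probability at least $0.9$. The same holds under Assumption 1 with $E=d_s+1$ and equal variances.*

Thus, when $\kappa$ and $1/\lambda$ are bounded, environment labels improve the rate by at most a constant factor. More generally, suppose that $J\succ0$, and that $E=2$ or Assumption 1 holds. Then Theorems 2 and 3 with $k=5$ give $\mathcal L\le\epsilon$ with samples and time polynomial in $d$, $\beta$, $|\mu_c|$, $|\mu_s|$, $1/\gamma(J)$, $1/\epsilon$ and, when $E>2$, $1/\lambda$.

**Proposition 6 (Limits of label-free learning).**

*(a) For each $\lambda\in(0,1]$, there is an instance covered by Theorem 3(a), with $\kappa=1$, for which $V(J_\infty)\ge c\lambda^{-3}V(J)$.*

*(b) Fix $d_c$, $d_s$ and $E\ge2$. For each $t\in(0,1/2]$, there are two instances with $J\succeq t^2I/4$ and $\kappa\le2$, and with $\beta,|\mu_c|,|\mu_s|$ bounded independently of $t$, such that the following holds. If $N\le t^{-2(E-1)}/20$, every label-free estimator has $\mathcal L\ge1/4$ with probability at least $1/4$ on one of them. Moreover, $J_k$ is singular for $k\le2E-4$.*

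By (a) and Theorem 4, no algorithm can improve the exponent of $\lambda$ in Corollary 5. In (b), $O(t^{-2})$ labeled samples suffice for fixed $d$ and $E$. Part (b) also shows that the degree in Theorem 1(a) has the right order.

## 5. Conclusion

In the ISR data model, neither environment labels nor infinite data are needed to learn the optimal invariant predictor. With at most $d_s$ affinely independent environments, the regime in which IRM fails, missing labels cost only a dimension-free factor.

The results have limitations. The label-free guarantees rely on the Gaussianity of the invariant features, whereas subspace recovery with labels needs only two moments. The lower bound is asymptotic, and we do not claim that the sample threshold in Corollary 5 is optimal. For $E=d_s+1$ with unequal variances, our bound on the price is polynomial but not dimension-free. We have not evaluated the algorithm empirically.

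## A. Proof

### A.1 Preliminaries

Consider an invertible change of variables $x\mapsto Tx$. It preserves both test spaces, and it sends $\hat S$ to $T\hat S$, $\hat\Sigma$ to $T\hat\Sigma T^\top$, and $\hat\theta$ to $T^{-\top}\hat\theta$. The loss is unchanged. We may therefore work in *normalized coordinates*:
$$W=(\mu_c,\mu_s)+X,\qquad X=(G,Z),\qquad Z=\Omega^{-1/2}z,\qquad \Sigma=I,\qquad \theta^*=(\mu_c,0).$$
Here $G\sim\mathcal N(0,I_{d_c})$ is independent of $(Z,e)$, and $z\sim\mathcal N(a_e,s_eI)$ given $e$. The class $y$ is independent of $(W,e)$.

**Lemma 7.** *Let $q(W,e)$ be a polynomial of degree at most $k$ in $W$ for each $e$. Put*
$$\tilde q=q-\mathbb Eq-X^\top\mathbb E\nabla q,\qquad \xi q=X\tilde q-\nabla\tilde q-Sq,\qquad K=36\cdot9^k\beta^3 .$$

1. *$Sq=(0,-\mathbb E[\psi q])$. Also $\mathbb E\psi=0$, $\mathbb E[Z\psi^\top]=0$ and $\mathbb E[\psi\psi^\top]=J$.*
2. *$\|\tilde q\|^2\le\|q\|^2+|Sq|^2\le\beta\|q\|^2$.*
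3. *$\mathbb Eq^4\le9^k\beta\|q\|^4$ and $\mathbb E|\nabla q|^2\le k\beta\|q\|^2$.*
4. *$\mathbb E[\xi q]=0$. For every unit vector $v$, $\|v^\top\xi q\|_{L^4}^2\le K\min\{\|q\|^2,\|\tilde q\|^2\}$. If $v\in\mathbb R^{d_c}\times\{0\}$, then also $\|v^\top\xi q\|^2\le(k+1)\|\tilde q\|^2$.*

*Proof.* (1) Gaussian integration by parts within each environment gives $\mathbb E\nabla q=\mathbb E[(G,Z+\psi)q]$. This is the formula for $S$. Since $S$ annihilates affine functions of $W$, we get $\mathbb E\psi=0$ and $\mathbb E[Z\psi^\top]=0$. The second moment of $Z+\psi$ is $\alpha\Omega$, so that of $\psi$ is $\alpha\Omega-I$.

(2) We have $\tilde q=(q-\mathbb Eq-X^\top\mathbb E[Xq])+X^\top Sq$. The two terms are orthogonal, and the first is an orthogonal projection of $q$. By (1), $|Sq|^2\le\|J\|\|q\|^2$. Finally $1+\|J\|=\alpha\|\Omega\|\le\beta$.

(3) Gaussian hypercontractivity gives $\mathbb E[q^4\mid e]\le9^k\mathbb E[q^2\mid e]^2$. Combine this with $\mathbb E[q^2\mid e]\le\beta\|q\|^2$. For a standard Gaussian, the Hermite expansion gives $\mathbb E|\nabla q|^2\le k\mathbb Eq^2$. The second claim follows because each conditional covariance of $X$ is at least $I/\beta$.

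(4) The mean vanishes because $S\tilde q=Sq$. By Hölder's inequality and (3),
$$\|v^\top\xi q\|\le\big(3^{(k+1)/2}+\sqrt k\big)\sqrt\beta\,\|\tilde q\|\le 2\cdot3^{(k+1)/2}\sqrt\beta\,\|\tilde q\|.$$
Applying (3) in degree $k+1$, and then (2), gives the $L^4$ bound. If $v$ lies in the invariant block, then $g=v^\top X$ is a standard Gaussian independent of $e$ and of the orthogonal coordinates. Expand $\tilde q$ in the orthonormal Hermite polynomials $h_i(g)$, and use $gh_i-h_i'=\sqrt{i+1}\,h_{i+1}$. ∎

Give $\mathcal F$ the $L^2$ inner product. By Lemma 7(1),
$$SS^*=\operatorname{diag}(0,J_{\mathcal F}).\tag{1}$$
So $J_{\mathcal F}\succ0$ exactly when $S$ maps $\mathcal F$ onto $\{0\}\times\mathbb R^{d_s}$. In that case
$$v^\top J_{\mathcal F}^{-1}v=\min\{\|q\|^2:\ q\in\mathcal F,\ Sq=(0,v)\}.\tag{2}$$
For a polynomial $q$ in $z$ alone, the chain rule gives
$$Sq=(0,\Omega^{-1/2}S^\circ q),\qquad S^\circ q=\mathbb E[zq]-\Omega\,\mathbb E[\nabla_zq].$$
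Suppose that $\mathbb E[q\mid e]=0$ and $\mathbb E[\nabla_zq\mid e]=w_e$ for every $e$. Integration by parts then gives
$$S^\circ q=\sum_ep_e\big((s_e-1)I-\Lambda\big)w_e .\tag{3}$$
Finally, let $\nu^2=\sum_ep_e(s_e-1)^2$. Then
$$\alpha-1=\sum_ep_e(s_e-1)^2/s_e\le\min\{\kappa,\beta\}\,\nu^2 .\tag{4}$$

### A.2 Proof of Theorem 1

Suppose $J_k\succ0$. With exact expectations, Step II returns the range of $S^*$. By (1), we may take $P=[I,0]$ in Step III, and Step IV returns $(\mu_c,0)$. It remains to show $J_k\succ0$ in each case. Parts (b) and (c) follow from Theorem 3, whose proof does not use this section.

**Part (a).** Merge identical environments, which does not change $\psi$. Fix $u\ne0$. Since $J\succ0$, the variable $u^\top\psi$ is a nonzero affine function of $z$ in some environment.

Choose a generic unit vector $\omega$, and put $\zeta=\omega^\top z$. The conditional densities $\phi_e$ of $\zeta$ are then distinct Gaussians, and the affine functions $g_e(\zeta)=\mathbb E[u^\top\psi\mid\zeta,e]$ are not all zero. The analytic function $f=\sum_ep_eg_e\phi_e$ is nonzero, because one of its nonzero terms dominates as $\zeta\to+\infty$.

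We use a result of Kalai et al. (2010): a nontrivial linear combination of $r$ univariate Gaussian densities with distinct variances has at most $2(r-1)$ zeros. Each $g_e\phi_e$ is a combination of $\phi_e$ and $\phi_e'$. By taking difference quotients and perturbing variances, we can write $f$ as a pointwise limit of such combinations with $r\le2E$. Strict sign alternations of $f$ persist in the approximants, so $f$ changes sign at most $4E-2$ times.

Let $q$ be the monic polynomial with a simple root at each sign change. Then $\mathbb E[u^\top\psi\,q(\zeta)]=\int fq\ne0$. Hence $u^\top J_{4E-2}u>0$.

**Part (d).** In unnormalized latent coordinates, the Stein vectors of the monomials of degree at most 3 are polynomial in $(\mu_e,\sigma_e^2)_e$. Let environments $2,\dots,E$ coincide and differ in variance from environment 1. By Theorem 3(b), the Stein vectors then have rank $d_s$. So some $d_s\times d_s$ minor is a nonzero polynomial, and its zero set has measure zero.

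**Converse.** If $J$ is singular, then every $s_e=1$ and $\Lambda$ is singular. Take coordinates with $R=I$, and let $U=\mathbb R^{d_c}\times\ker\Lambda$. In every environment, $W$ has identity covariance, and its mean has the same projection onto $U$.

Any $d_c$-dimensional subspace $U'\subset U$ can therefore serve as the invariant block of a model with an orthogonal mixing matrix and the same law of $(x,y,e)$. That model's $\theta^*$ is the projection of $m$ onto $U'$. The choice $U'=\mathbb R^{d_c}\times\{0\}$ gives $(\mu_c,0)\ne0$. Since $\dim U>d_c$, we can also choose $U'\perp m$, which gives $0$. ∎

### A.3 Proof of Theorem 2

Write $\gamma=\gamma(J_{\mathcal F})$ and $H=I+J_{\mathcal F}^{-1}$, so that $\|H\|\le2/\gamma$. The hypothesis says that $n\ge C'K(D+d^2)/(\gamma\delta)$, where $C'$ can be made as large as needed. We impose fewer than twenty events below, each failing with probability at most $\delta/20$.

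**Step 0: the error of $\hat S$.** On a given fold, put $\bar X=\hat{\mathbb E}X$, and let
$$\mathcal A=\{|\bar X|\le1,\ \|\hat\Sigma-I\|\le(4k\beta)^{-1/2}\}.$$
We have $\mathbb E|\bar X|^2=d/n$. By Lemma 7(3), $\mathbb E\|\hat{\mathbb E}XX^\top-I\|_F^2\le9\beta d^2/n$. By Markov's inequality, we may impose $\mathcal A$ on all three folds.

Both $S$ and $\hat S$ annihilate affine functions of $W$. So $\Delta=\hat S-S$ satisfies
$$\Delta q=\hat{\mathbb E}[\xi q]-\Delta_1q,\qquad \Delta_1q=\bar X\,\hat{\mathbb E}\tilde q+(\hat\Sigma-I)\hat{\mathbb E}\nabla\tilde q .$$
The variables $\tilde q$ and $\nabla\tilde q$ are centered. Hence Lemma 7(3) gives
$$\mathbb E\big[|\Delta_1q|^2\mathbf 1_{\mathcal A}\big]\le3\|\tilde q\|^2/n .\tag{5}$$
Combining this with Lemma 7(4), for every unit vector $u$,
$$\mathbb E\big[(u^\top\Delta q)^2\mathbf 1_{\mathcal A}\big]\lesssim\frac{\|\tilde q\|^2}n\times\begin{cases}k&\text{if }u\in\mathbb R^{d_c}\times\{0\},\\ K&\text{in general.}\end{cases}\tag{6}$$

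We also need an operator-norm bound. View $\xi$ as a random $d\times D$ matrix in orthonormal bases. Lemma 7(4) gives
$$\mathbb E\xi\xi^\top\preceq KDI,\qquad \mathbb E\xi^\top\xi\preceq KdI,\qquad (\mathbb E\|\xi\|_F^4)^{1/2}\le KdD.$$
For independent copies $\xi_1,\dots,\xi_n$, write
$$\Big(\sum_i\xi_i\Big)\Big(\sum_i\xi_i\Big)^{\!\top}=n\,\mathbb E\xi\xi^\top+\sum_i(\xi_i\xi_i^\top-\mathbb E\xi\xi^\top)+\sum_{i\ne j}\xi_i\xi_j^\top .$$
The middle term has expected Frobenius norm at most $\sqrt nKdD$. The matrices $\xi_i\xi_j^\top$ with $i<j$ are orthogonal in $L^2$. Each has expected squared Frobenius norm $\operatorname{tr}[(\mathbb E\xi^\top\xi)^2]\le K^2d^2D$. So the last term has expected norm at most $\sqrt2\,nKd\sqrt D$.

Since $n\ge d^2$, it follows that $\mathbb E\|\hat{\mathbb E}\xi\|^2\le3K(D+d^2)/n$. Summing (5) over an orthonormal basis and using Lemma 7(2), we obtain
$$\mathbb E\big[\|\Delta\|^2\mathbf 1_{\mathcal A}\big]\lesssim K(D+d^2)/n .\tag{7}$$

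**Step 1: the selected test functions.** Let $\Pi$ be the orthogonal projection of $\mathcal F$ onto the $d_s$-dimensional space $\mathcal R=\operatorname{range}S^*$. On fold 1, write $\|q\|_n^2=\hat{\mathbb E}q^2$. We impose
$$\|\Delta\|\le\sqrt\gamma/10,\qquad \|q\|_n^2\le2\|q\|^2\ \text{ on }\mathcal R,\qquad \|q\|_n^2\ge\|q\|^2/2\ \text{ on }\mathcal F .$$
The first event is justified by (7). For the second, the empirical Gram matrix of an orthonormal basis of $\mathcal R$ has expected squared Frobenius error at most $9^k\beta d_s^2/n$.

For the third we use Oliveira (2013, Theorem 3.1). It states that if $\mathbb Eq^4\le h^2\|q\|^4$ on a $D$-dimensional space, then with probability at least $1-\delta'$, all $q$ in that space satisfy
$$\|q\|_n^2\ge\Big(1-7h\sqrt{(D+2\ln(2/\delta'))/n}\Big)\|q\|^2.$$
Here $h^2=9^k\beta$.

We claim that
$$\|q\|\le4\|\Pi q\|\qquad\text{for all }q\in\mathcal Q .\tag{8}$$
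Put $g=\sqrt{\gamma/2}$ and $U=\hat\Sigma^{-1/2}\hat S$. Then $\|U-\hat\Sigma^{-1/2}S\|\le g/5$, and $|\hat\Sigma^{-1/2}Sq|\ge g\|q\|$ on $\mathcal R$. So the $d_s$-th singular value of $U$, as a map on $(\mathcal F,\|\cdot\|_n)$, is at least $4g/(5\sqrt2)$.

The space $\mathcal Q$ is the top right singular space of this map. Hence for each $q\in\mathcal Q$ there is a vector $u$ with
$$\langle q,\cdot\rangle_n=u^\top U(\cdot),\qquad |u|\le\frac{5\sqrt2}{4g}\|q\|_n .$$
Since $S(q-\Pi q)=0$,
$$\|q\|_n^2=\langle q,\Pi q\rangle_n+u^\top U(q-\Pi q)\le\sqrt2\|q\|_n\|\Pi q\|+\frac g5|u|\|q\|\le\sqrt2\|q\|_n\|\Pi q\|+\frac12\|q\|_n^2 .$$
Thus $\|q\|\le\sqrt2\|q\|_n\le4\|\Pi q\|$, which is (8).

**Step 2: the recovered subspace.** Condition on fold 1. By (8), $S$ is injective on $\mathcal Q$. So there is a linear bijection $\Psi:\mathbb R^{d_s}\to\mathcal Q$ with $S\Psi v=(0,v)$. By (2), $\|\Pi\Psi v\|^2=v^\top J_{\mathcal F}^{-1}v$. Then (8) and Lemma 7(2) give
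$$\|\widetilde{\Psi v}\|^2\le16\,v^\top Hv .$$
On fold 2, let $F_c$ and $F_s$ be the invariant and spurious row blocks of $\Delta\Psi$. By (6) and Markov's inequality, we may impose
$$|F_c^\top\mu_c|^2\lesssim\frac{k|\mu_c|^2\operatorname{tr}H}{n\delta},\qquad |F_c\mu_s|^2\lesssim\frac{kd_c\,\mu_s^\top H\mu_s}{n\delta},\qquad |F_s\mu_s|^2\lesssim\frac{Kd_s\,\mu_s^\top H\mu_s}{n\delta},$$
$$\|F_c\|_F^2\lesssim\frac{kd_cd_s}{\gamma n\delta},\qquad \|F_s\|_F^2\lesssim\frac{Kd_s^2}{\gamma n\delta}.$$
In particular, $\|F_c\|,\|F_s\|\le1/2$. The output depends only on the row space of $P$, so we may take
$$P=[I,-\Theta],\qquad \Theta=F_c(I+F_s)^{-1},\qquad \|\Theta\|\le1.$$
We have $|\Theta^\top\mu_c|\le2|F_c^\top\mu_c|$ and $|\Theta\mu_s|\le|F_c\mu_s|+2\|F_c\||F_s\mu_s|$. Since $Kd_s^2/(\gamma n\delta)\le1$,
$$|\Theta^\top\mu_c|^2+|\Theta\mu_s|^2\lesssim kV(J_{\mathcal F})/(n\delta).\tag{9}$$

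**Step 3: the classifier.** Condition on folds 1 and 2. Put $r=(0,\Theta^\top\mu_c)$, so that $P^\top\mu_c=\theta^*-r$. Direct substitution gives
$$\hat\theta-\theta^*=-r+P^\top(P\hat\Sigma P^\top)^{-1}\Big[-\Theta\mu_s+P\hat\Sigma r+(1+\bar X^\top\theta^*)P\bar X-P(\hat{\mathbb E}XX^\top-I)\theta^*\Big].$$
On $\mathcal A$, the matrices $P$, $\hat\Sigma$ and $(P\hat\Sigma P^\top)^{-1}$ have norm at most 2, and $|\bar X^\top\theta^*|\le|\mu_c|$.

The variable $X^\top\theta^*$ is Gaussian and independent of the orthogonal coordinates. Hence $\mathbb E[(v^\top X)^2(X^\top\theta^*)^2]\le3|v|^2|\mu_c|^2$ for all $v$. As $\|P\|_F^2\le2d_c$,
$$\mathbb E|P\bar X|^2\le2d_c/n,\qquad \mathbb E|P(\hat{\mathbb E}XX^\top-I)\theta^*|^2\le6d_c|\mu_c|^2/n .$$
Markov's inequality and (9) finish the proof. ∎

### A.4 Proof of Theorem 3

In this section, all polynomials are functions of $z$, and $\operatorname{Lap}$ denotes the Laplacian in $z$.

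Under Assumption 1, there are affine functions $\ell_e$ with $\ell_e(a_j)=\mathbf 1\{e=j\}$ whose gradients $b_e$ lie in the range of $\Lambda$. Put $\tau=1+1/\lambda$. For any numbers $c_e$, the gradient $b$ of $\sum_ec_e\ell_e$ satisfies $\lambda|b|^2\le b^\top\Lambda b\le\sum_ep_ec_e^2$. Therefore
$$|b_e|^2\le\frac{p_e}\lambda,\qquad \Big\|\sum_ec_e\ell_e\Big\|^2=\sum_ep_ec_e^2+|b|^2\le\tau\sum_ep_ec_e^2 .\tag{10}$$

**Part (a).** Let $M=\nu^2I+\Lambda^2$, which is positive definite because $J\succ0$. Fix $w$ with $w^\top M\Omega w=1$, and define
$$w_e=\big((s_e-1)I-\Lambda\big)w,\qquad r_e(z)=w_e^\top(z-a_e),\qquad Q=\sum_e\ell_e^2\,r_e .$$
Then $Q$ has degree at most 3, with $Q(a_e)=0$ and $\nabla Q(a_e)=w_e$ for every $e$.

*Bounds on $w_e$ and $r_e$.* We have $\sum_ep_e|w_e|^2\le\sum_ep_ew_e^\top\Omega w_e=1$. By Cauchy–Schwarz,
$$\sum_ep_e|w_e^\top a_e|\le\nu\sqrt{w^\top\Lambda w}+\sqrt{w^\top\Lambda^3w}\le\sqrt{2\,w^\top M\Lambda w}\le\sqrt2 .$$
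Since $\|r_e\|^2=w_e^\top\Omega w_e+(w_e^\top a_e)^2$, it follows that
$$\sum_ep_e\|r_e\|\le1+\sqrt2 .\tag{11}$$

*The norm of $Q$.* Let $j$ be the random environment, and put $\varepsilon=z-a_j$. Then $\ell_e=\mathbf 1\{e=j\}+b_e^\top\varepsilon$, so
$$Q=(1+2b_j^\top\varepsilon)\,w_j^\top\varepsilon+\sum_e(b_e^\top\varepsilon)^2r_e .$$
Since $s_j\le\kappa$, the first term has norm at most $\sqrt\kappa+2\sqrt3\,\kappa/\sqrt\lambda\le(1+\sqrt3)\kappa\tau$.

If $g$ is a standard Gaussian and $r$ is jointly Gaussian with $g$, with any mean, then $\mathbb E[g^4r^2]\le15\,\mathbb Er^2$. Applying this given $j$ yields $\|(b_e^\top\varepsilon)^2r_e\|\le\sqrt{15}\,\kappa|b_e|^2\|r_e\|$. By (10) and (11),
$$\|Q\|\le\big(1+\sqrt3+\sqrt{15}(1+\sqrt2)\big)\kappa\tau\le12.1\,\kappa\tau .$$

*The norm of the Laplacian.* The Laplacian of $Q$ is the affine function
$$L=2\sum_e|b_e|^2r_e+4\sum_e(b_e^\top w_e)\,\ell_e .$$
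By (10) and (11), $\|L\|\le2(1+\sqrt2)/\lambda+4\sqrt{\tau/\lambda}\le8.9\,\tau$.

*Removing the effect of the variances.* Suppose $E\le d_s$. Then there is a unit vector $\omega\in\ker\Lambda$, and $t=\omega^\top z$ vanishes at every $a_e$. Write $L=L_0+c_0t$, where $L_0$ does not depend on $t$, and set
$$q=Q-Q_0,\qquad Q_0=\tfrac12t^2L_0+\tfrac16c_0t^3 .$$
Then $\operatorname{Lap}Q_0=L$, and both $Q_0$ and $\nabla Q_0$ vanish at each $a_e$. So $q$ and its partial derivatives are harmonic. The mean value property gives
$$\mathbb E[q\mid e]=0,\qquad \mathbb E[\nabla q\mid e]=w_e .\tag{12}$$
Given $e$, the variable $t\sim\mathcal N(0,s_e)$ is independent of $L_0$. Thus
$$\mathbb E[Q_0^2\mid e]=\tfrac34s_e^2\,\mathbb E[L_0^2\mid e]+\tfrac{15}{36}c_0^2s_e^3\le\kappa^2\,\mathbb E[L^2\mid e].$$

If instead all $s_e=1$, take $q=Q-L/2$. Then (12) holds again, because $\mathbb E[f\mid e]=f(a_e)+\frac12\operatorname{Lap}f(a_e)$ for every $f$ of degree at most 3.

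In both cases, $\|q\|\le\|Q\|+\kappa\|L\|\le21\kappa\tau$.

*Comparison with $J$.* By (3) and (12), $S^\circ q=Mw$. So $Sq=(0,v)$ with $v=\Omega^{-1/2}Mw$, and $v^\top\Omega^2M^{-1}v=1$. Every direction $v$ arises in this way. Hence $J_3\succ0$, and (2) gives
$$J_3^{-1}\preceq441\,\kappa^2\tau^2\,\Omega^2M^{-1}.$$
Put $\epsilon=1-1/\alpha$. By (4), $\epsilon\le\min\{1,\kappa\nu^2\}$. Every eigenvalue $l$ of $\Lambda$ is zero or at least $\lambda$, so
$$(1+l)(\epsilon+l)\le\epsilon+2l+l^2\le2\kappa\tau(\nu^2+l^2).$$
On the corresponding eigenspace, $I+J^{-1}$ equals $(1+l)/(\epsilon+l)$, and $\Omega^2M^{-1}$ equals $(1+l)^2/(\nu^2+l^2)$. Therefore $\Omega^2M^{-1}\preceq2\kappa\tau(I+J^{-1})$, and so $J_3^{-1}\preceq882\,\kappa^3\tau^3(I+J^{-1})$. Adding $I$ proves (a).

For the remaining parts, note that $E$, $s_e$, $1/s_e$, $\|\Omega\|$ and $|a_e|$ are all at most $\beta$.

**Part (b).** Fix a unit vector $u$. Put
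$$\zeta=u^\top z,\qquad t_e=u^\top a_e,\qquad m_j=\sum_ep_et_e^j,\qquad c_e=t_e^2+s_e-1-m_2 .$$
Expanding Gaussian moments gives
$$k_3:=u^\top S^\circ\zeta^2=3\sum_ep_et_ec_e-2m_3,\qquad k_4:=u^\top S^\circ\zeta^3=3\sum_ep_ec_e^2-2m_4 .$$
Both $(t_e)$ and $(c_e)$ are centered functions on a two-point space. If $m_2>0$, then $(c_e)$ is a multiple of $(t_e)$. Using $(k_3+2m_3)^2\le5k_3^2+5m_3^2$ and $m_3^2\le m_2m_4$, we get
$$k_4=\frac{(k_3+2m_3)^2}{3m_2}-2m_4\le\frac{5k_3^2}{3m_2}-\frac{m_4}3 .\tag{13}$$

Let $T=\nu^2+m_4$, which is positive because $J\succ0$. From $s_e-1=c_e-(t_e^2-m_2)$, we get $\nu^2\le2\sum_ep_ec_e^2+2m_4$. Hence $T\le\frac23|k_4|+\frac{13}3m_4$.

If $|k_4|\le T/40$, then $m_4\ge T/5$, and (13) gives $k_3^2\ge m_2T/40$. Also $m_2\ge\sqrt{m_4/\beta}$. So in all cases,
$$\max\{k_3^2,k_4^2\}\gtrsim\beta^{-1}\min\{1,T\}^2 .$$
By (4), $\gamma(J)\le u^\top Ju=\alpha-1+\alpha m_2\le\beta(T+\sqrt T)$. Therefore $\min\{1,T\}\ge(\gamma(J)/(2\beta))^2$.

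Let $v=\Omega^{1/2}u$, so that $|v|^2\le\beta$. By (1), $v^\top J_3v\ge(u^\top S^\circ q)^2/\|q\|^2$ for $q\in\{\zeta^2,\zeta^3\}$. Both of these polynomials have norm $\lesssim\beta^3$. Thus $v^\top J_3v\gtrsim\beta^{-12}\gamma(J)^4|v|^2$.

**Part (c).** Fix $i\ne j$. Since $E\ge3$, the pair $(\ell_i,\ell_j)$ takes the values $(1,0)$, $(0,1)$ and $(0,0)$. So $b_i$ and $b_j$ are linearly independent. Identify their span isometrically with $\mathbb C$, and let $\zeta(z)$ be the orthogonal projection onto it.

The means $a_i$ and $a_j$ project to points $\zeta_i$ and $\zeta_j$, and all other means project to a single point $\zeta_0$. Both $|\zeta_i-\zeta_0|$ and $|\zeta_i-\zeta_j|$ are at least $1/|b_i|\ge\sqrt\lambda$. Define
$$q_{ij}=\operatorname{Re}\left[\overline{\zeta(b_j)}\,(\zeta-\zeta_i)\frac{(\zeta-\zeta_0)^2(\zeta-\zeta_j)^2}{(\zeta_i-\zeta_0)^2(\zeta_i-\zeta_j)^2}\right].$$
This is a harmonic polynomial of degree 5 that vanishes at every mean. Its gradient is $b_j$ at $a_i$ and zero at the other means. In each environment, $\zeta$ is a planar Gaussian whose mean and coordinate variance are at most $\beta$ in size. Hence $\|q_{ij}\|\lesssim\beta^5\lambda^{-5/2}$.

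For $w\in\mathbb R^{d_s}$, let $q=\sum_{i\ne j}w^\top(a_j-a_i)\,q_{ij}$. The means affinely span $\mathbb R^{d_s}$, so $\sum_jw^\top(a_j-a_i)\ell_j(z)=w^\top(z-a_i)$. It follows that $\nabla q(a_i)=w$ for every $i$.

By the mean value property and (3), $Sq=(0,v)$ with $v=-\Omega^{-1/2}\Lambda w$. Moreover, $\|q\|\lesssim\beta^8\lambda^{-5/2}|w|$ and $|w|\le\sqrt\beta\,|v|/\lambda$. Now (2) gives $J_5^{-1}\preceq C\beta^{17}\lambda^{-7}I$. ∎

### A.5 Proof of Theorem 4

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). Suppose that a parametric model is differentiable in quadratic mean at $0$, with nonsingular Fisher information $\mathcal I$, and that the target $\theta^*(\cdot)$ has derivative $\dot\theta$ there. Then for every bowl-shaped loss $\ell$ and every sequence of estimators,
$$\sup_{F\text{ finite}}\ \liminf_N\ \max_{h\in F}\ \mathbb E_{h/\sqrt N}\,\ell\Big(\sqrt N\big(\hat\theta-\theta^*(h/\sqrt N)\big)\Big)\ge\mathbb E\,\ell(\Gamma),\qquad \Gamma\sim\mathcal N(0,\dot\theta\,\mathcal I^{-1}\dot\theta^\top).$$

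Work in the normalized coordinates of the fixed instance. Keep the law of $(X,e)$ fixed, and consider the submodel
$$W=m+(t,0)+T^{-1}X,\qquad T=\begin{pmatrix}I+\Xi&\Theta\\ \Phi^\top&I\end{pmatrix}.$$
Its parameters, all near zero, are $t\in\mathbb R^{d_c}$, a symmetric matrix $\Xi$, and $\Theta,\Phi\in\mathbb R^{d_c\times d_s}$. Each member is an instance of the data model with the same $p_e$ and $s_e$.

With $P=[I+\Xi,\Theta]$, the target is $P^\top P(m+(t,0))$. Its differential at zero is
$$\big(t+2\Xi\mu_c+\Theta\mu_s,\ \Theta^\top\mu_c\big).\tag{14}$$

The densities are smooth and positive, with continuous Fisher information, so the submodel is differentiable in quadratic mean. The log-density of $(X,e)$ has gradient $-(G,Z+\psi)$. The score at zero is therefore
$$t^\top G-(G^\top\Xi G-\operatorname{tr}\Xi)-G^\top(\Theta+\Phi)Z-G^\top\Phi\psi .$$
By Lemma 7(1) and the independence of $G$, these four terms are orthogonal. The Fisher information is the positive definite quadratic form
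$$|t|^2+2\|\Xi\|_F^2+\|\Theta+\Phi\|_F^2+\operatorname{tr}(\Phi J\Phi^\top).$$

Under $\mathcal N(0,\mathcal I^{-1})$, the variables $t$, $\Xi$, $\Theta+\Phi$ and $\Phi$ are independent. We have $\mathbb E|t|^2=d_c$ and $\mathbb E|2\Xi\mu_c|^2=(d_c+1)|\mu_c|^2$. The rows of $\Theta$ are independent with law $\mathcal N(0,I+J^{-1})$. Substituting into (14) gives
$$\mathbb E|\Gamma|^2=V(J)+|\mu_c|^2.$$
A centered Gaussian vector satisfies $\mathbb E|\Gamma|^4\le3(\mathbb E|\Gamma|^2)^2$. By the Paley–Zygmund inequality, $\Pr(|\Gamma|^2>V(J)/4)\ge3/16$.

Apply the minimax theorem with $\ell(v)=\mathbf 1\{|v|^2>V(J)/4\}$. The local alternatives eventually lie in $\mathcal U$, and their pooled covariances eventually dominate $\frac45I$. This proves the first claim.

Without labels, the log-density of $X$ has gradient $-(G,Z+\psi_\infty)$, where $\psi_\infty=\mathbb E[\psi\mid Z]$. This vector is centered and uncorrelated with $Z$. Its second moment is $J_\infty$, which is positive definite by Theorem 1(a). The same computation proves the second claim. ∎

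### A.6 Proof of Proposition 6

**Part (a).** Take $d_c=d_s=1$ and $\mu_c=1$, with two equally likely environments of variance 1 and means $\pm\sqrt\lambda$. Then $J=\lambda$ and $V(J)=3+1/\lambda$.

The negative log-density of $z$ has derivative $z-\sqrt\lambda\tanh(\sqrt\lambda z)$. The variable $\psi_\infty$ is $\sqrt{1+\lambda}$ times the residual of this function after linear regression on $z$. Since $|\tanh u-u|\le|u|^3/3$,
$$J_\infty\le(1+\lambda)\lambda^4\,\mathbb Ez^6/9\lesssim\lambda^4 .$$
Hence $V(J_\infty)\ge1/J_\infty\gtrsim\lambda^{-3}V(J)$.

**Part (b).** We adapt the Gauss–Hermite construction of Wu & Verdú (2010) and Diakonikolas et al. (2017). Put $r=E-1$. Let $x_j$ and $\pi_j$ be the nodes and weights of the $r$-point Gaussian quadrature for $\mathcal N(0,1)$. This rule is exact up to degree $2r-1$. By its remainder formula, it never overestimates an even moment, so $\sum_j\pi_je^{x_j^2/4}\le\sqrt2$.

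Let $\mathsf M=\sum_j\pi_j\mathcal N(\sqrt t\,x_j,1-t)$. The mean of $h_i$ under $\mathsf M$ is $t^{i/2}\sum_j\pi_jh_i(x_j)$, which vanishes for $1\le i<2r$. Parseval's identity and Cramér's inequality $|h_i(x)|\le1.09\,e^{x^2/4}$ give
$$\chi^2\big(\mathsf M\,\|\,\mathcal N(0,1)\big)\le2.4\sum_{i\ge2r}t^i\le4.8\,t^{2r}.$$

We specify the instances before the rescaling of Section 3, writing $\mathbf e_1$ for the first basis vector of a block. The first instance has $R=I$, $\sigma_c=1$ and $\mu_c=\mathbf e_1$, and the following environments:

- Environment $j\le r$ has weight $\pi_j/2$, mean $(1+\sqrt t\,x_j)\mathbf e_1$ and variance $1-t$.
- Environment $E$ has weight $1/2$, mean $\mathbf e_1$ and variance $1$.

The second instance swaps the first invariant and first spurious coordinates of $x$. In both, $\kappa\le2$ and
$$J\succeq(\alpha-1)I=\frac{t^2}{4(1-t)}I.$$
The nodes and weights do not depend on $t$, so $\beta$, $|\mu_c|$ and $|\mu_s|$ are bounded independently of $t$.

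Start from the first instance, and replace the first spurious coordinate of $W$ by an independent $\mathcal N(1,1)$ variable. Call the resulting law $\mathsf P_0$. It is invariant under the swap. Conditioning on whether $e=E$ shows that both pooled laws have $\chi^2$-divergence at most $2.4\,t^{2r}$ from $\mathsf P_0$. By Pinsker's inequality, their $N$-fold products are within total variation distance $2\sqrt{1.2Nt^{2r}}\le1/2$.

The two targets are distinct basis vectors, and $\Sigma\succeq I/2$ in both instances. So every $\theta$ has loss at least $1/4$ in one of them. The two failure probabilities therefore sum to at least $1/2$.

Finally, on $\mathcal P_k$ the map $S$ depends only on moments of order at most $k+1$. These agree with the moments of $\mathsf P_0$ when $k+1\le2r-1$. Under $\mathsf P_0$, the first spurious coordinate is an independent Gaussian, so that coordinate of $Sq$ vanishes. By (1), $J_k$ is singular for $k\le2E-4$. ∎
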